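# Detection of a structural break in the joint intraday volatility pattern of several assets

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a single asset, a change in the shape of intraday volatility can be detected at the rate $\sqrt{NK}$, with $N$ days and $K$ returns per day, however the daily volatility level behaves. We ask what happens for $d$ assets, when the daily level becomes an arbitrary matrix. We give a closed formula for a number $\mu$ such that a break can be detected if and only if $N\mu^2\to\infty$. A single CUSUM test, with a parameter-free null limit, detects all such breaks. The associated estimator dates them to within the optimal order of $\mu^{-2}$ days. No relation between $N$ and $K$ is needed. The rate $\sqrt{NK}$ fails near symmetric patterns. For $d$ independent factors, the optimal uniform rate is $\sqrt K\,N^{1/(2d)}$, and it is attained by monitoring one characteristic polynomial per day.

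*MSC 2020 subject classifications:* 62R10, 62G10, 62M10.

*Keywords and phrases:* Change point, Functional data, Intraday covariance, Invariant polynomials, Optimal detection.

## 1 Introduction

Suppose that prices are recorded at $K+1$ equally spaced times on each of $N$ trading days, and let $R_i(t)$, $t\in[0,1]$, be the cumulative return on day $i$. Kokoszka et al. (2024) work with the model

$$R_i(t)=e^{g_i}\int_0^t\sigma_i(u)\,dW_i(u)$$

and test whether the shape of $\sigma_i$ changes with $i$. Their shape statistic does not involve the daily factors $g_i$. It detects changes of size $a_N$ if $a_N\sqrt{NK}\to\infty$ and $a_NK\to\infty$. They apply their tests to thousands of stocks, one at a time.

If a stock is exposed to several sources of risk, its intraday pattern is a mixture of theirs, and it moves whenever the exposures do. To separate a change of patterns from a change of exposures, the daily scalar must become a matrix:

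$$R_i(t)=A_i\int_0^t\sigma_i(u)\,dW_i(u)\in\mathbb R^d. \tag{1.1}$$

*We determine which breaks can be detected when nothing is assumed about the invertible matrices $A_i$.*

A daily normalization removes a scalar completely, but it removes a matrix only up to a rotation. The cost of this rotation depends on how close the pattern is to having a symmetry, and it is measured by the number $\mu$ in (3.3). Some consequences are listed below.

| Pattern and change | Detection threshold |
|---|---|
| Fixed pattern without symmetry, including $d=1$ | $K^{-1/2}N^{-1/2}$ |
| One curve common to all assets, change preserving the trace | $K^{-1/2}N^{-1/4}$ |
| $d$ independent factors, worst case | $K^{-1/2}N^{-1/(2d)}$ |
| Three correlated factors, Corollary 4.1(iii) | $K^{-1/2}N^{-1/8}$ |

For $d=1$ we obtain the rates of Kokoszka et al. (2024) without the condition $a_NK\to\infty$, together with matching lower bounds.

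**Related research on volatility patterns.** Andersen et al. (2025a, 2025b) test and monitor the stability of the volatility curve of one asset, under more general intraday dynamics than ours. Christensen et al. (2024) test for diurnal variation in correlations, and Aue et al. (2009) test for a break in a covariance matrix. Schwartzman et al. (2008) compare the eigenvalues of two populations of random matrices, with one unknown rotation per population. We know of no work on intraday patterns that allows a new unknown matrix every day.

**Inference under a group action.** For Gaussian observations of a randomly transformed vector, invariant polynomials determine the sample complexity at high noise, see Abbe et al. (2018) and Bandeira et al. (2023). Brunel (2019) found the pointwise rates $n^{-1/2}$ and $n^{-1/4}$ for finite groups, and the first two rows of the table are analogues of his result. The gap between pointwise and uniform rates, and its explanation by matched moments, are known for finite mixtures, see Heinrich and Kahn (2018) and Wu and Yang (2020). We borrow these ideas. In our problem the nuisance group is not compact, the normalized data are biased and non-Gaussian, and optimality is proved along each sequence of alternatives, not only the worst one.

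Section 2 lists the facts that we quote, Section 3 formulates the problem, and Section 4 states the results. The proofs follow the references.

## 2 Mathematical preliminaries

Let a compact Lie group $G$ act orthogonally on a Euclidean space $V$. Our main example is the space $\mathbb S_d^J$ of $J$-tuples of symmetric $d\times d$ matrices, with the Frobenius norm $|\cdot|$. The group $O(d)$ acts on it by $O\cdot x=(Ox_1O^\top,\dots,Ox_JO^\top)$. We write $dO$ for the Haar probability measure.

**(P1)** The invariant polynomials are generated by finitely many homogeneous ones, which we collect in a map $\pi$. This map separates orbits. In the main example, traces of products of the $x_m$ generate (Procesi, 1976). For permutations of $n$ vectors $h_1,\dots,h_n$, the power sums $\sum_jh_j^\alpha$, $1\le|\alpha|\le n$, generate (Weyl, 1939).

**(P2)** Every smooth invariant function equals $\Phi\circ\pi$ for some smooth $\Phi$ (Schwarz, 1975).

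**(P3)** Let $v\in V$ have stabilizer $H$, and let $E$ be the normal space at $v$ to the orbit $Gv$. On a neighborhood of $v$ there is a smooth map $\nu$ into $E$ such that

$$v+\nu(z)\in Gz,\qquad \nu(v+e)=e\quad\text{for }e\in E.$$

Its derivative at $v$ is the orthogonal projection onto $E$. For each $H$-invariant polynomial $q$ on $E$, there is a smooth $\Phi$ with $q\circ\nu=\Phi\circ\pi$ on this neighborhood. Up to isomorphism, only finitely many pairs $(H,E)$ occur. This is the slice theorem combined with (P2), see Sections 1.2, 2.3 and 2.4 of Parusiński and Rainer (2016).

**(P4)** A polynomial $P$ in jointly Gaussian variables satisfies $\|P\|_{L^p}\le C\|P\|_{L^1}$, where $C$ depends only on $p<\infty$ and the degree (Janson, 1997, Chapters 5 and 6).

We write $a_N\asymp b_N$ if $ca_N\le b_N\le Ca_N$ for large $N$, with positive constants $c,C$.

## 3 Statistical model and testing problem

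In (1.1), the $W_i$ are independent standard Wiener processes in $\mathbb R^d$, and the $\sigma_i$ are deterministic matrix functions. The $A_i$ are invertible. They may be random, and may depend on each other and on the $W_i$. We call $f_i=\sigma_i\sigma_i^\top$ the *pattern* and set $F_i(t)=\int_0^tf_i(u)\,du$. A constant matrix can be absorbed into $A_i$, so we take $F_i(1)=I$.

Let $Q_i$ be the quadratic covariation of $R_i$. With $X_{ik}=R_i(k/K)-R_i((k-1)/K)$ and $K\ge d$, define

$$\widehat Q_i(t)=\sum_{k\le Kt}X_{ik}X_{ik}^\top,\qquad \widehat F_i(t)=\widehat Q_i(1)^{-1/2}\widehat Q_i(t)\widehat Q_i(1)^{-1/2}.$$

**Lemma 3.1.** *We have $Q_i(1)^{-1/2}Q_i(\cdot)Q_i(1)^{-1/2}=OF_i(\cdot)O^\top$ for an orthogonal matrix $O$. Replacing $A_i$ by $I$ changes $\widehat F_i(\cdot)$ only by an orthogonal conjugation.*

*Proof.* If $B$ is positive definite and $A$ is invertible, then $(ABA^\top)^{-1/2}AB^{1/2}$ is orthogonal. Apply this with $B=I$, and with $B$ equal to the value of $\widehat Q_i(1)$ for $A_i=I$. ∎

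Conversely, any rotation can be absorbed into $A_i$, so the pattern is identified exactly up to rotation.

Fix $\theta\in(0,1)$ and put $n^*=\lfloor N\theta\rfloor$. Suppose that $f_i=f_{(1)}$ for $i\le n^*$ and $f_i=f_{(2)}$ for $i>n^*$. With $\|\cdot\|$ denoting the norm of $L^2[0,1]$, the size of the break is

$$\rho=\min_{O\in O(d)}\|F_{(1)}-OF_{(2)}O^\top\|,\qquad \delta=\min\{1,\sqrt K\rho\}. \tag{3.1}$$

We test $H_0:\rho=0$ against $H_A:\rho>0$. Our results are expressed through

$$\mathcal K_{ab}=\int_{O(d)}\exp\Big\{-\frac K2\|F_{(a)}-OF_{(b)}O^\top\|^2\Big\}\,dO,\qquad a,b\in\{1,2\}, \tag{3.2}$$

and the number $\mu\in[0,1]$ given by

$$\mu^2=1-\frac{2\mathcal K_{12}}{\mathcal K_{11}+\mathcal K_{22}}. \tag{3.3}$$

This is a normalized kernel distance, in the sense of Gretton et al. (2012), between the uniform laws on the two orbits. For $d=1$, it reduces to $\mu^2=1-e^{-K\rho^2/2}\asymp\delta^2$.

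## 4 Change point tests

The patterns may depend on $N$, subject to the following conditions.

**Assumption 4.1.**

1. $K=K_N\to\infty$ as $N\to\infty$.
2. The eigenvalues of $f_{(1)}(u)$ and $f_{(2)}(u)$ lie in a fixed compact subset of $(0,\infty)$.
3. The entries of $f_{(1)}$ and $f_{(2)}$ lie in a fixed finite-dimensional space $\mathcal E$ of bounded measurable functions.

The space $\mathcal E$ is arbitrary, and our procedures use neither $\mathcal E$ nor its dimension. Condition 3 covers local alternatives $\sigma_{(1)}+a_N\tilde\sigma$ with fixed continuous $\sigma_{(1)}$ and $\tilde\sigma$. It also allows the pre-break pattern to drift with $N$.

### 4.1 Inference for an arbitrary pattern

We reduce the curves by random projections, a device used for functional data by Cuesta-Albertos et al. (2006). Draw independent standard Wiener processes $\omega_1,\dots,\omega_L$, independent of the model, and set

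$$z_i=\Big(\int_0^1\omega_\ell\,d\widehat F_i\Big)_{\ell\le L}\in\mathbb S_d^L.$$

Let $p_1,\dots,p_r$ be $O(d)$-invariant polynomials such that $1,p_1,\dots,p_r$ are linearly independent. By Lemma 3.1, the vectors $T_i=(p_1(z_i),\dots,p_r(z_i))^\top$ do not involve the $A_i$. Denote their sample covariance matrix by $\widehat\Sigma$, and define

$$Z_n=\sum_{i=1}^nT_i-\frac nN\sum_{i=1}^NT_i,\qquad \widehat S=\frac1{N^2}\sum_{n=1}^NZ_n^\top\widehat\Sigma^{-1}Z_n.$$

**Theorem 4.1.** *Suppose that Conditions 1 and 2 of Assumption 4.1 hold. Under $H_0$,*

$$\widehat S\xrightarrow{d}\sum_{j=1}^r\int_0^1\mathbb B_j(t)^2\,dt,$$

*where the $\mathbb B_j$ are independent Brownian bridges.*

We reject $H_0$ when $\widehat S$ exceeds the $1-\alpha$ quantile of this limit. In the next two theorems, $L=d(d+1)$, and $1,p_1,\dots,p_r$ is a basis of the invariant polynomials of degree at most $D$.

**Theorem 4.2.** *There is an integer $D_0$, depending only on $d$, with the following property. If $D\ge D_0$, Assumption 4.1 holds and $N\mu^2\to\infty$, then $\widehat S\to\infty$ in probability.*

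The time of the break is estimated by

$$\hat\theta=N^{-1}\operatorname*{argmax}_{1\le n\le N}Z_n^\top\widehat\Sigma^{-1}Z_n.$$

**Theorem 4.3.** *Under the conditions of Theorem 4.2, $\hat\theta-\theta=O_P\big(1/(N\mu^2)\big)$.*

Neither result can be improved, even by a procedure that knows both patterns.

**Theorem 4.4.** *Suppose that Assumption 4.1 holds. Let the $A_i$ be independent, uniform on $O(d)$, and independent of the $W_i$.*

*(i) Consider any test with asymptotic level $\alpha<1$ when all days have pattern $f_{(1)}$. If $N\mu^2$ is bounded, its power stays bounded away from one. If $N\mu^2\to0$, its asymptotic power is at most $\alpha$.*

*(ii) Let $\mu\to0$, $N\mu^2\to\infty$ and $k=\lfloor\mu^{-2}\rfloor$. For at least one of the break dates $n^*$ and $n^*+k$, any estimator errs by $k/2$ days or more with probability bounded away from zero.*

The following corollary evaluates $\mu$ in three situations.

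**Corollary 4.1.** *Under Assumption 4.1, $\mu=O(\delta)$, and the following statements hold.*

*(i) If $f_{(1)}$ does not depend on $N$ and is fixed by no orthogonal matrix other than $\pm I$, then $\mu\asymp\delta$.*

*(ii) If $f_{(1)}$ is a scalar function times $I$, then*

$$\mu\asymp\min\big\{1,\ \sqrt K\,\|\operatorname{tr}(F_{(2)}-F_{(1)})\|+K\|F_{(2)}-F_{(1)}\|^2\big\}.$$

*(iii) Let $d=3$ and $t=t_N\downarrow0$. Let $\psi_1,\psi_2$ be bounded, linearly independent functions with integral zero, and let $f_{(a)}=I+tK^{-1/2}(\psi_1B_0+\psi_2B_a)$, where*

$$B_0=\begin{pmatrix}1&0&0\\0&0&0\\0&0&-1\end{pmatrix},\quad B_1=\begin{pmatrix}0&1&0\\1&0&1\\0&1&0\end{pmatrix},\quad B_2=\begin{pmatrix}0&0&\sqrt2\\0&0&0\\\sqrt2&0&0\end{pmatrix}.$$

*Then $\mu\asymp\delta^4\asymp t^4$.*

### 4.2 Inference for independent factors

Suppose now that both patterns are diagonal. The returns are then daily mixtures of $d$ independent factors, each following the scalar model with its own intraday curve. A much smaller statistic suffices. Take $L=1$, and let $T_i\in\mathbb R^d$ consist of the nonleading coefficients of

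$$\lambda\mapsto\det\Big(\lambda I-\int_0^1\omega_1\,d\widehat F_i\Big). \tag{4.1}$$

**Theorem 4.5.** *Suppose that Assumption 4.1 holds and both patterns are diagonal.*

*(i) If $N\mu^2\to\infty$, the conclusions of Theorems 4.2 and 4.3 hold for the statistic based on (4.1).*

*(ii) Let $1\le s\le d$. Suppose that $\sqrt K$ times the $L^2$ diameter of any $s+1$ diagonal entries of $F_{(1)}$ tends to infinity, which is no restriction for $s=d$. Then $\mu\ge c\,\delta^s$.*

*(iii) For each $s$ and each sequence $t_N\downarrow0$, there are step patterns as in (ii) with $\delta\asymp t_N$ and $\mu\asymp t_N^s$.*

Thus the test detects every break with $\rho\sqrt K\,N^{1/(2d)}\to\infty$, and by Theorem 4.4 no test has a better uniform rate. If at most $s$ factors have nearly the same curve, the same test attains the optimal rate $\sqrt K\,N^{1/(2s)}$ without knowing $s$. In that case

$$\hat\theta-\theta=O_P\Big(\max\Big\{\frac1{N(K\rho^2)^s},\frac1N\Big\}\Big).$$

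**Remark 4.1.** Our results concern a fixed $d$ and prices without jumps or noise, and we have not studied finite samples. The constant $D_0$ is not computed, so the statistic is fully explicit only in Section 4.2. For nondiagonal patterns, (3.3) decides each sequence of alternatives, but we do not determine its worst case in terms of $\delta$. Corollary 4.1(iii) shows that this can be worse than $\delta^d$.

# Proofs and additional information

Appendix A constructs local coordinates for a pair of patterns and expresses $\mu$ in them. Appendix B contains the probabilistic arguments.

Each of our assertions holds once every subsequence has a further subsequence along which it holds. We therefore pass to subsequences freely, and choose them independently of $\omega=(\omega_1,\dots,\omega_L)$. We argue conditionally on $\omega$, outside a null set. Unconditional convergence and tightness then follow from dominated convergence. The constants $c,C>0$ may depend on $\omega$ and the subsequence, but not on $N$. All bounds are for large $N$.

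## A Local coordinates on the orbit space

**Lemma A.1.** *Let $G,V,\pi$ be as in Section 2, and let $R>0$. There are $n$ and $C$ such that every smooth invariant function $\varphi$ on the ball of radius $2R$ satisfies*

$$|\varphi(h)-\varphi(h')|\le C\|\varphi\|_{C^n}\,|\pi(h)-\pi(h')|,\qquad |h|,|h'|\le R.$$

*The same holds for functions with values in a Banach space.*

*Proof.* After multiplication by a radial cutoff, $\varphi$ belongs to the Fréchet space of smooth invariant functions supported in the closed ball of radius $2R$. On this space, consider the continuous linear functionals

$$\varphi\mapsto\frac{\varphi(h)-\varphi(h')}{|\pi(h)-\pi(h')|},\qquad |h|,|h'|\le R,\quad\pi(h)\ne\pi(h').$$

They are pointwise bounded by (P2), hence equicontinuous by the Banach–Steinhaus theorem. This is the claim. In the Banach space case, compose $\varphi$ with functionals of norm one. ∎

The next lemma describes the invariant polynomials near a point that may move to infinity. Its induction over slices follows the scheme used by Parusiński and Rainer (2016) for lifting curves.

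**Lemma A.2.** *There is an integer $D=D(G,V)$ with the following property. For any sequence $x_N\in V$ there exist, along a subsequence, a closed subgroup $G_0$, a $G_0$-invariant subspace $V_0$ with orthogonal projection $\Pi$, points $v_N$ fixed by $G_0$, and an integer $\beta$, such that:*

*(a) If $\operatorname{dist}(x_N,Gy_N)$ is bounded, then $v_N+h_N\in Gy_N$ for a bounded sequence $h_N\in V_0$.*

*(b) The $G_0$-invariant polynomials on $V_0$ are generated in degrees at most $\beta$. For each such polynomial $q$ of degree at most $\beta$, there are $G$-invariant polynomials $p_N$ of degree at most $D$ with*

$$p_N(v_N+h)\to q(\Pi h),\qquad h\in V.$$

Since the degrees are bounded, the convergence in (b) is convergence of the coefficients in $h$.

*Proof.* A proper closed subgroup has smaller dimension or fewer components. By induction, we may thus assume the lemma for all proper closed subgroups of $G$. Translation by vectors fixed by $G$ preserves the assertion, so we may take $x_N$ orthogonal to all such vectors.

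If $x_N$ is bounded, take $G_0=G$, $V_0=V$, $v_N=0$ and $p_N=q$.

Otherwise, we may assume that $t_N=|x_N|\to\infty$ and $x_N/t_N\to v$. The stabilizer $H$ of $v$ is a proper subgroup. With $E$ and $\nu$ from (P3), put $\nu_N(z)=t_N\nu(z/t_N)$, so that $\nu_N(x_N)=o(t_N)$. Apply the lemma to $(H,E)$ and the sequence $\nu_N(x_N)$. This gives $G_0$, $V_0$, $\beta$, points $w_N\in E$ and a degree $D'$. By (a), $w_N=o(t_N)$. Set $v_N=t_Nv+w_N$.

To prove (a), move $y_N$ within its orbit to a bounded distance from $x_N$. Then $\nu_N(y_N)-\nu_N(x_N)$ is bounded, so the $H$-orbit of $\nu_N(y_N)$ contains $w_N+h_N$ for a bounded sequence $h_N\in V_0$. Since $t_Nv+\nu_N(y_N)\in Gy_N$ and $H$ fixes $v$, we get $v_N+h_N\in Gy_N$.

To prove (b), let $q_N$ be the $H$-invariant polynomials on $E$ that the induction provides for $q$. By (P3),

$$\nu_N(v_N+h)=w_N+\Pi_Eh+o(1),$$

where $\Pi_E$ is the projection onto $E$. Hence $q_N(\nu_N(v_N+h))\to q(\Pi h)$. It remains to replace $q_N\circ\nu_N$ by a polynomial.

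The coefficients of $q_N(w_N+\cdot)$ are bounded, so those of $q_N(t_N\,\cdot)$ are $O(t_N^{D'})$. Expand $q_N(t_N\,\cdot)$ in a fixed basis of $H$-invariant polynomials and apply (P3) to each basis element. For $z/t_N$ near $v$, we obtain

$$q_N(\nu_N(z))=\Phi_N(\pi(z/t_N)),$$

where each derivative of $\Phi_N$ is $O(t_N^{D'})$ on compact sets. Define $p_N$ by replacing $\Phi_N$ with its Taylor polynomial of degree $D'$ at $\pi(v_N/t_N)$. At $z=v_N+h$, the error is $O(t_N^{D'}t_N^{-D'-1})\to0$.

The polynomial $p_N$ is invariant and has degree at most $D'\max_k\deg\pi_k$. By (P3), only finitely many values of $D'$ arise. ∎

We use the following observation twice. Let $\pi$ now denote generators for $(G_0,V_0)$ of degree at most $\beta$, and let $\zeta$ be a Gaussian vector in $V_0$ with a $G_0$-invariant law. The map $q\mapsto\mathbb Eq(\cdot+\zeta)$ preserves the space of invariant polynomials of degree at most $\beta$. It differs from the identity by a map that lowers degrees, so it is bijective. Hence there is a vector $q$ of such polynomials with

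$$\mathbb E\,q(h+\zeta)=\pi(h),\qquad h\in V_0. \tag{A.1}$$

**Coordinates.** Suppose that Assumption 4.1 holds and $\rho>0$. The entries of $f_{(1)}-I$ and $f_{(2)}-I$ span a space of dimension $J\le d(d+1)$, and we may take $J$ constant. Choose a basis $\psi_{N,1},\dots,\psi_{N,J}$ whose primitives $\int_0^\cdot\psi_{N,m}$ are orthonormal in $L^2[0,1]$. By Condition 3, we may assume that $\psi_{N,m}\to\psi_m$ in $L^\infty$.

For $x\in V=\mathbb S_d^J$, write $f_x=I+\sum_m\psi_{N,m}x_m$. Then $f_{(a)}=f_{x^{(a)}}$ with $x^{(a)}$ bounded, and

$$\|F_{(a)}-OF_{(b)}O^\top\|=|x^{(a)}-O\cdot x^{(b)}|.$$

We may also assume that one of two cases holds, and we define a scale $\varepsilon$ accordingly.

- *Case I:* $\sqrt K\rho$ is bounded, and $\varepsilon=K^{-1/2}$.
- *Case II:* $\sqrt K\rho\to\infty$, and $\varepsilon=\rho$.

In both cases, $\rho/\varepsilon\asymp\delta$.

**Charts.** A *chart* consists of:

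- a closed subgroup $G_0\subset O(d)$ and a $G_0$-invariant subspace $V_0\subset V$, both independent of $N$;
- points $v=v_N\in V$ fixed by $G_0$;
- bounded sequences $h^{(1)},h^{(2)}\in V_0$ such that $\varepsilon(v+h^{(a)})$ lies in the orbit of $x^{(a)}$.

We may assume that $\varepsilon v$ converges. With generators $\pi$ for $(G_0,V_0)$, put

$$M=|\pi(h^{(2)})-\pi(h^{(1)})|.$$

In Case II, the $G_0$-orbits of $h^{(1)}$ and $h^{(2)}$ are at distance at least one, so $M\asymp1$ by (P1) and compactness.

Let $D_0=\max_{J\le d(d+1)}D(O(d),\mathbb S_d^J)$. A chart is *full* if it has property (b) of Lemma A.2 with $D=D_0$. That lemma, applied to $x^{(1)}/\varepsilon$, shows that a full chart exists.

**Proposition A.1.** *For every chart, $\mu\le CM$. For a full chart, $\mu\asymp M$. In Case II, $\mu\to1$.*

*Proof.* In this proof, norms and inner products of functions are those of $L^2(V)$. Put

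$$\phi_z^b(w)=\int e^{-b|w-O\cdot z|^2}\,dO,\qquad \phi_z=\phi_z^1.$$

Then $\langle\phi_z^b,\phi_{z'}^b\rangle=C_b\int e^{-b|z-O\cdot z'|^2/2}\,dO$. For $z=\sqrt Kx^{(1)}$ and $z'=\sqrt Kx^{(2)}$, it follows that

$$\mu^2=\frac{\|\phi_z-\phi_{z'}\|^2}{\|\phi_z\|^2+\|\phi_{z'}\|^2}. \tag{A.2}$$

For every $y\in V$, the function $\phi_y^{1/2}$ is the convolution of $\phi_y$ with a fixed Gaussian function. Thus $\|\phi_y^{1/2}\|\le C\|\phi_y\|$. In Case II,

$$\langle\phi_z,\phi_{z'}\rangle\le Ce^{-K\rho^2/4}\langle\phi_z^{1/2},\phi_{z'}^{1/2}\rangle=o(\|\phi_z\|\,\|\phi_{z'}\|).$$

So $\mu\to1$, and all claims follow in this case.

Consider Case I. For bounded $h$ and each multi-index $\alpha$, we have $|\partial_h^\alpha\phi_{y+h}|\le C_\alpha\phi_y^{1/2}$ pointwise, uniformly in $y$. Consequently $\|\phi_{v+h}\|\asymp\|\phi_v\|$, and the $G_0$-invariant map $h\mapsto\phi_{v+h}/\|\phi_v\|$ has bounded derivatives of every order. Lemma A.1 and (A.2) give $\mu\le CM$.

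Now let the chart be full, and let $\zeta\in V$ have density proportional to $e^{-|w|^2}$. Choose $q$ as in (A.1) for $\Pi\zeta$, and let $p_N$ be the corresponding vector of polynomials from Lemma A.2(b). Let $\mathcal T$ be the set of points within distance $\tau$ of the orbit of $v$, and put $\varphi=p_N\mathbf 1_{\mathcal T}$. This function is $O(d)$-invariant, so $|\varphi|\le C_\tau$ and

$$\mathbb E\varphi(v+h+\zeta)=C\langle\varphi,\phi_{v+h}\rangle.$$

On a fixed ball in $V_0$, the $C^n$ norm of the $G_0$-invariant function $h\mapsto\mathbb E\varphi(v+h+\zeta)-\pi(h)$ is at most

$$o(1)+C\int_{|w|>\tau}(1+|w|)^{D_0}e^{-|w|^2/2}\,dw.$$

For a large fixed $\tau$, Lemma A.1 therefore yields

$$M\le C(\operatorname{vol}\mathcal T)^{1/2}\|\phi_z-\phi_{z'}\|+M/2.$$

If $|w-v|\le\tau$, then $|w-O\cdot v|^2/4\le\tau^2/2+|v-O\cdot v|^2/2$. By invariance, $\phi_v^{1/4}\ge c\|\phi_v\|^2$ on all of $\mathcal T$. The integral of $\phi_v^{1/4}$ is a constant, so $\operatorname{vol}\mathcal T\le C\|\phi_v\|^{-2}$. Together with (A.2), this gives $M\le C\mu$. ∎

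## B Proofs of the results of Section 4

### B.1 Proof of Theorem 4.1 (the null hypothesis)

Consider one day with $A_i=I$ and a pattern $f$ satisfying Condition 2. The vectors $\xi_k=\sqrt KX_{ik}$ are independent $N(0,\bar f_k)$, where $\bar f_k$ is the average of $f$ over the $k$th interval. With $\omega_0=1$, set

$$Y_\ell=\frac1K\sum_{k=1}^K\omega_\ell(k/K)\,\xi_k\xi_k^\top,\qquad 0\le\ell\le L.$$

Then $\mathbb EY_0=I$ and $z_{i\ell}=Y_0^{-1/2}Y_\ell Y_0^{-1/2}$. The vector $\sqrt K(Y-\mathbb EY)$ is bounded in every $L^p$ and satisfies Lyapunov's condition.

**Lemma B.1.** *(i) For each $p$, both $(\det Y_0)^{-1}$ and $|Y_0^{-1}|$ are bounded in $L^p$.*

*(ii) Every affine function $U$ of $T_i$ satisfies $\|U\|_{L^4}\le C\|U\|_{L^2}$.*

*(iii) The covariance matrix of $T_i$ is nonsingular for large $N$.*

*Proof.* (i) Form $n=\lfloor K/d\rfloor$ disjoint groups of $d$ indices, and let $B_j$ be the sum of $\xi_k\xi_k^\top$ over group $j$. Concavity of $\log\det$ gives

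$$\det Y_0\ge(2d)^{-d}\prod_j(\det B_j)^{1/n}.$$

The determinant of $B_j$ is the product of the squared distances from each of its $d$ vectors to the span of the preceding ones. Given those vectors, each distance is at least the absolute value of a centered normal variable with variance at least $c$. Hence $\mathbb E(\det B_j)^{-1/4}\le C$. For $n\ge4p$, independence and Jensen's inequality give $\mathbb E(\det Y_0)^{-p}\le C_p$. Finally, $|Y_0^{-1}|\le C|Y_0|^{d-1}/\det Y_0$.

(ii) Let $D$ bound the degrees of $p_1,\dots,p_r$. By (P1), $U$ is a linear combination of products of traces of words in the matrices $Y_0^{-1}Y_\ell$, of total length at most $D$. So $P=(\det Y_0)^DU$ is a polynomial of degree $dD$ in $Y$. By Hölder's inequality, (i) and (P4),

$$\|U\|_{L^4}\le C\|P\|_{L^8}\le C\|P\|_{L^1}\le C\|U\|_{L^2}.$$

(iii) Suppose not. Then, along a subsequence, nonzero polynomials of degree at most $dD$ vanish almost surely at $\sqrt K(Y-\mathbb EY)$. Normalize their coefficients and pass to the limit. We obtain a nonzero polynomial that vanishes almost surely at a Gaussian vector. However, for symmetric matrices $B_0,\dots,B_L$,

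$$K\operatorname{Var}\sum_\ell\operatorname{tr}(B_\ell Y_\ell)=\frac2K\sum_k\Big|\bar f_k^{1/2}\sum_\ell\omega_\ell(k/K)B_\ell\,\bar f_k^{1/2}\Big|^2\ge c\sum_\ell|B_\ell|^2,$$

because $\omega_0,\dots,\omega_L$ are continuous and linearly independent. The Gaussian vector thus has a density, which is a contradiction. ∎

The statistics $\widehat S$ and $\hat\theta$ are unchanged by invertible affine maps of the $T_i$. By Lemma B.1(iii), under either hypothesis we may assume that

$$\frac1N\sum_i\mathbb ET_i=0,\qquad\frac1N\sum_i\mathbb ET_iT_i^\top=I. \tag{B.1}$$

Each regime contains a positive fraction of the days, so $\mathbb E|T_i|^2\le C$. Lemma B.1(ii) then gives $\mathbb E|T_i|^4\le C$. The $T_i$ are independent, and hence $\widehat\Sigma\to I$ in probability.

*Proof of Theorem 4.1.* Under $H_0$, the $T_i$ are identically distributed, with mean zero, covariance $I$ and bounded fourth moments. By the invariance principle for triangular arrays, $N^{-1/2}Z_{\lfloor N\cdot\rfloor}$ converges weakly to $(\mathbb B_1,\dots,\mathbb B_r)$. The continuous mapping theorem completes the proof. ∎

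### B.2 Proofs of Theorems 4.2–4.4 and Corollary 4.1 (the alternative)

Fix a chart. Let $\mathbb P_h$ be the law of $(\xi_1,\dots,\xi_K)$ under the pattern $f_{\varepsilon(v+h)}$. Call a sequence $h\in V_0$ *admissible* if it is bounded in Case I, and if it equals $h^{(1)}$ or $h^{(2)}$ in Case II. The corresponding patterns satisfy Condition 2.

Let $\mathbb Q_a$ be the law of one day of returns, multiplied by $\sqrt K$, when the pattern is $f_{(a)}$ and $A_i$ is uniform on $O(d)$.

**Lemma B.2.** *In Case I, let $\Lambda(h)=d\mathbb P_h/d\mathbb P_0$. Uniformly over bounded $h$, each derivative $\partial^\alpha\Lambda(h)$, $|\alpha|\ge0$, is bounded in $L^4(\mathbb P_0)$, and $1/\Lambda(h)$ is bounded in $L^2(\mathbb P_0)$. Moreover,*

$$\chi^2(\mathbb Q_1\|\mathbb Q_2)+\chi^2(\mathbb Q_2\|\mathbb Q_1)\le C\mu^2. \tag{B.2}$$

*Proof.* For a fixed real $p$, the moment $\mathbb E_0\Lambda(h)^p$ is a product of $K$ factors. Each is a smooth function of a covariance perturbation of size $O(K^{-1/2})$, with value one and gradient zero at the origin. The product is therefore at most $(1+C/K)^K$.

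A derivative of $\log\Lambda$ of order $n\ge1$ is $K^{-n/2}$ times a sum of $K$ independent quadratic polynomials in the $\xi_k$, with bounded coefficients. For $n=1$, their means under $\mathbb P_0$ are $O(K^{-1/2})$. So all these derivatives are bounded in every $L^p$. Since $\partial^\alpha\Lambda$ is $\Lambda$ times a polynomial in them, the first assertion follows.

For (B.2), use a full chart. Rotating the returns by a uniform element of $G_0$ turns $\mathbb P_h$ into the law with density

$$\bar\Lambda(h)=\int_{G_0}\Lambda(O\cdot h)\,dO$$

with respect to $\mathbb P_0$. This density is $G_0$-invariant in $h$ and satisfies the same bounds as $\Lambda$, by Jensen's inequality. A further uniform rotation from $O(d)$ cannot increase the divergence. Hence, by Lemma A.1 and Proposition A.1,

$$\chi^2(\mathbb Q_2\|\mathbb Q_1)\le\|\bar\Lambda(h^{(2)})-\bar\Lambda(h^{(1)})\|_{L^4}^2\,\|1/\bar\Lambda(h^{(1)})\|_{L^2}\le CM^2\le C\mu^2.$$

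The other divergence is bounded in the same way. ∎

*Proof of Theorem 4.4.* In both parts $\mu\to0$, so Case II cannot occur. Let $P$ and $P'$ be two laws of the whole sample whose patterns differ on $k$ days. By (B.2), $1+\chi^2(P\|P')\le e^{Ck\mu^2}$. For any event $B$, the Cauchy–Schwarz inequality gives

$$P(B)^2\le e^{Ck\mu^2}P'(B),\qquad|P(B)-P'(B)|^2\le e^{Ck\mu^2}-1.$$

For (i), let $P$ be the null law, $k=N-n^*$, and $B$ the acceptance region. For (ii), let $B$ be the event that the estimated date is closer than $k/2$ to $n^*$. Either $B$ has probability at most $1/2$ under the date $n^*$, or it has probability at least $e^{-C}/4$ under the date $n^*+k$. ∎

The next lemma is the reason why no relation between $N$ and $K$ is needed. The bias of an invariant statistic may be far larger than $M$, but the difference between its biases in the two regimes is $o(M)$.

**Lemma B.3.** *Let $U=U_N$ be a vector of affine functions of $T_i$, and let $\Psi$ be a $G_0$-invariant polynomial map on $V_0$. Suppose that $\mathbb E_h|U|^2=O(1)$ and $\mathbb E_hU-\Psi(h)\to0$ for every admissible sequence $h$. Then*

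$$\mathbb E_{h^{(2)}}U-\mathbb E_{h^{(1)}}U=\Psi(h^{(2)})-\Psi(h^{(1)})+o(M).$$

*Proof.* In Case II this is immediate, because $M\asymp1$. In Case I, consider

$$h\mapsto\mathbb E_0[U\Lambda(h)]-\Psi(h).$$

This function is $G_0$-invariant, since $U$ is unchanged by rotations of the returns. It tends to zero uniformly on balls, and by Lemma B.2 its derivatives of every order are bounded there. By the Arzelà–Ascoli theorem, it tends to zero in $C^n$ for each $n$. Now apply Lemma A.1. ∎

**Lemma B.4.** *Suppose that a vector $U$ of affine functions of $T_i$ has bounded second moments in both regimes, and that its two means differ by at least $c\mu$. If $N\mu^2\to\infty$, then $\widehat S\to\infty$ in probability and $N\hat\theta-n^*=O_P(\mu^{-2})$.*

*Proof.* Adopt the normalization (B.1). The linear part of $U$ is then bounded, so $\Delta=\mathbb ET_1-\mathbb ET_N$ satisfies $|\Delta|\ge c\mu$. Write

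$$Z_n=b_n\Delta+e_n,\qquad b_n=\frac{\min(n,n^*)\,(N-\max(n,n^*))}N,$$

where $\mathbb Ee_n=0$. Kolmogorov's inequality gives $\max_n|e_n|=O_P(\sqrt N)$. Since $\widehat\Sigma\to I$, we obtain $\widehat S\ge cN|\Delta|^2-O_P(1)$ with probability tending to one. This proves the first claim.

For $n\ne n^*$, put

$$u_n=\frac{e_{n^*}-e_n}{b_{n^*}-b_n},\qquad w_n=\frac{e_{n^*}+e_n}{b_{n^*}+b_n}.$$

Then

$$Z_{n^*}^\top\widehat\Sigma^{-1}Z_{n^*}-Z_n^\top\widehat\Sigma^{-1}Z_n=(b_{n^*}^2-b_n^2)\,(\Delta+u_n)^\top\widehat\Sigma^{-1}(\Delta+w_n).$$

This is positive if $I/2\le\widehat\Sigma\le2I$ and $|u_n|,|w_n|\le|\Delta|/8$. Since $b_{n^*}\ge cN$, we have $\max_n|w_n|=O_P(N^{-1/2})=o_P(|\Delta|)$. Since $b_{n^*}-b_n\ge c|n-n^*|$, the Hájek–Rényi inequality gives

$$\mathbb P\Big(\max_{|n-n^*|\ge k}|u_n|>|\Delta|/8\Big)\le\frac C{k|\Delta|^2}+\frac C{N|\Delta|^2}.$$

Take $k$ to be a large multiple of $\mu^{-2}$. ∎

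To construct $U$, we expand $z_i$ in the chart. Define

$$\bar\omega_\ell=\frac1K\sum_k\omega_\ell(k/K),\qquad(\Gamma_N)_{\ell m}=\sum_k\omega_\ell(k/K)\int_{(k-1)/K}^{k/K}\psi_{N,m}(u)\,du.$$

Then $\Gamma_N\to\Gamma=(\int\omega_\ell\psi_m)_{\ell,m}$. The primitives of the $\psi_m$ are orthonormal and vanish at $1$. Integration by parts thus shows that, as functions of $\omega$, the entries of $\Gamma$ are independent standard normal.

Under $\mathbb P_h$, we have $\mathbb EY_\ell=\bar\omega_\ell I+\varepsilon(\Gamma_N(v+h))_\ell$. Define $\Xi\in\mathbb S_d^L$ by

$$z_i=\bar\omega I+\varepsilon\{\Gamma_N(v+h)+\Xi\}. \tag{B.3}$$

For admissible $h$, Lemma B.1(i) and the inequality $|Y_0^{-1/2}-I|\le|Y_0^{-1/2}|\,|Y_0-I|$ show that $\Xi=O(K^{-1/2}/\varepsilon)$ in every $L^p$. In Case II it therefore tends to $\Xi_\infty=0$.

In Case I, the patterns $f_{\varepsilon(v+h)}$ converge in $L^\infty$ to a limit that does not depend on $h$. By the central limit theorem and the delta method, $\Xi$ converges in law, with all moments, to a Gaussian vector $\Xi_\infty$ whose law does not depend on $h$. This law is $G_0$-invariant, because the law of $\Xi$ under $\mathbb P_0$ is.

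*Proof of Theorems 4.2 and 4.3.* Use a full chart. Since $L\ge J$, the matrix $\Gamma$ has rank $J$ almost surely. The Moore–Penrose inverses $\Gamma_N^+$ are then left inverses and converge to $\Gamma^+$. Choose $q$ as in (A.1) for $\zeta=\Pi\Gamma^+\Xi_\infty$, let $p_N$ be given by Lemma A.2(b), and put

$$U=p_N\big(\varepsilon^{-1}\Gamma_N^+(z_i-\bar\omega I)\big)=p_N(v+h+\Gamma_N^+\Xi).$$

The components of $U$ are invariant polynomials of degree at most $D_0$ in $z_i$, so they are affine functions of $T_i$. For admissible $h$, their second moments are bounded, and $\mathbb E_hU-\pi(h)\to0$. By Lemma B.3 and Proposition A.1, the means in the two regimes differ by $(1+o(1))M\ge c\mu$. Lemma B.4 completes the proof. ∎

*Proof of Corollary 4.1.* The chart with $G_0=\{I\}$, $V_0=V$, $\varepsilon v=x^{(1)}$, $h^{(1)}=0$ and $|h^{(2)}|=\rho/\varepsilon$ has $M\asymp\delta$. Hence $\mu=O(\delta)$. In Case II we have $\mu\to1$, so it remains to treat Case I.

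(i) Take a full chart. The group $G_0$ fixes $f_{\varepsilon v}$, which converges to a rotation of $f_{(1)}$. Thus $G_0\subset\{\pm I\}$ acts trivially, and $M\asymp|h^{(2)}-h^{(1)}|\ge\rho/\varepsilon$.

(ii) The chart with $G_0=O(d)$, $V_0=V$ and $\varepsilon v=x^{(1)}$ is full, with $p_N=q(\cdot-v)$. It has $h^{(1)}=0$ and $h^{(2)}=\sqrt K(x^{(2)}-x^{(1)})$. The linear generators are the traces $\operatorname{tr}h_m$. The others are $O(|h|^2)$ and may be taken to include $|h|^2$. So $M\asymp|(\operatorname{tr}h^{(2)}_m)_m|+|h^{(2)}|^2$.

(iii) Use the full chart with $G_0=O(d)$, $V_0=V$ and $v=0$. For both $a=1$ and $a=2$, we have $\operatorname{tr}B_0^2=2$ and $\operatorname{tr}B_a^2=4$, and all other words of length one to three in $(B_0,B_a)$ have trace zero. On the other hand, $\operatorname{tr}B_0^2B_1^2=2$ and $\operatorname{tr}B_0^2B_2^2=4$. Hence $M\asymp t^4$ and $\delta\asymp t$. ∎

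### B.3 Proof of Theorem 4.5 (independent factors)

Identify a diagonal tuple $x\in V$ with its $d$ diagonal entries $x_j\in\mathbb R^J$. Then

$$|x^{(1)}-O\cdot x^{(2)}|^2=\sum_{j,k}O_{jk}^2\,|x_j^{(1)}-x_k^{(2)}|^2.$$

The matrix $(O_{jk}^2)$ is doubly stochastic. By Birkhoff's theorem, the minimum in (3.1) is attained at a permutation, and we relabel $x^{(2)}$ so that it is the identity.

We may assume that each ratio $|x_j^{(1)}-x_k^{(1)}|/\varepsilon$ is bounded or tends to infinity. The bounded ratios partition the factors into clusters. For each cluster $g$, choose one of its points $x_j^{(1)}/\varepsilon$, call it $v_g$, and set $v_j=v_g$ for all $j\in g$.

Let $G_0$ consist of the permutations within clusters, and let $V_0$ be the space of diagonal tuples. With $h^{(a)}=x^{(a)}/\varepsilon-v$, this is a chart. By (P1), its generators are the power sums $\sum_{j\in g}h_j^\alpha$, $1\le|\alpha|\le|g|$.

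*Proof of (i).* We may assume that the unit vectors $(\pi(h^{(2)})-\pi(h^{(1)}))/M$ converge, and that so do the directions of $v_g-v_{g'}$ for distinct clusters. There are then a cluster $g$ and a degree $k\le|g|$ such that

$$\frac1M\sum_{j\in g}\big\{(\Gamma h_j^{(2)})^k-(\Gamma h_j^{(1)})^k\big\}$$

converges to a nonzero polynomial in the row vector $\Gamma$. Almost surely, $\Gamma$ is not a root of this polynomial and annihilates none of the limiting directions.

Put $\chi_h(\lambda)=\prod_{j\in g}(\lambda-\Gamma h_j)$, and identify polynomials in $\lambda$ with their coefficient vectors. Power sums are polynomials in the coefficients, so

$$|\chi_{h^{(2)}}-\chi_{h^{(1)}}|\ge cM. \tag{B.4}$$

The numbers $\gamma_j=\Gamma_N(v_g-v_j)$ vanish for $j\in g$, and $|\gamma_j|\to\infty$ for $j\notin g$. Define

$$U(\lambda)=\det\big\{(\lambda+\Gamma_Nv_g)I-(z_i-\bar\omega I)/\varepsilon\big\}\Big/\prod_{j\notin g}\gamma_j.$$

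Its coefficients are affine functions of those of (4.1). By (B.3), the matrix in braces equals $\operatorname{diag}(\gamma_j+\lambda-\Gamma_Nh_j)-\Xi$. Expand the determinant in the $\gamma_j$, and then in principal minors of $\Xi$. For admissible $h$, we obtain

$$U(\lambda)=\sum_{B\subset g}\det(-\Xi_{BB})\prod_{j\in g\setminus B}(\lambda-\Gamma h_j)+o(1)$$

in $L^2$, coefficient by coefficient. In particular, $U$ has bounded second moments.

By $G_0$-invariance, $\mathbb E\det(-(\Xi_\infty)_{BB})$ depends only on $n=|B|$. Denote it by $\eta_n$, so that $\eta_0=1$. Then $\mathbb E_hU-\Psi(h)\to0$, where

$$\Psi(h)=\sum_{n=0}^{|g|}\frac{\eta_n}{n!}\,\frac{d^n}{d\lambda^n}\chi_h.$$

The linear map taking $\chi_h$ to $\Psi(h)$ is triangular with unit diagonal, hence invertible. By (B.4) and Lemma B.3,

$$|\mathbb E_{h^{(2)}}U-\mathbb E_{h^{(1)}}U|\ge cM. \tag{B.5}$$

Since $M\ge c\mu$ by Proposition A.1, Lemma B.4 proves (i).

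*Proof of (ii).* In Case II, $\mu\to1$ and there is nothing to prove. In Case I, the law of $U$ under $\mathbb P_{h^{(a)}}$ is its law under $\mathbb Q_a$. By (B.2) and the Cauchy–Schwarz inequality, the left side of (B.5) is at most $C\mu$. Thus $M\le C\mu$, and it remains to show that $M\ge c\delta^s$.

Every cluster has at most $s$ elements. Choose a unit vector $e\in\mathbb R^J$ such that

$$|\langle e,h_j^{(1)}-h_k^{(2)}\rangle|\ge c\,|h_j^{(1)}-h_k^{(2)}|\quad\text{for all }j,k.$$

A uniformly distributed $e$ has this property with positive probability if $c=c(d)$ is small.

Within a cluster $g$, the first $|g|$ power sums of the projections $\langle e,h_j^{(1)}\rangle$ and $\langle e,h_j^{(2)}\rangle$ differ by at most $CM$. By Newton's identities, so do the coefficients of the monic polynomials having these numbers as roots. Ostrowski's theorem states that if two monic polynomials of degree $n$ have bounded roots and coefficients within $\eta$ of each other, their roots can be matched to within $C\eta^{1/n}$. Matching within every cluster gives $\rho/\varepsilon\le CM^{1/s}$, as required.

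*Proof of (iii).* Let $\alpha_j^{(1)}$ and $\alpha_j^{(2)}$, $j\le s$, be the real points at which the Chebyshev polynomial of degree $s$ equals $1/2$ and $-1/2$, respectively. The two sets have the same power sums in degrees below $s$, and different ones in degree $s$.

Let $\psi=\mathbf 1_{[0,1/2)}-\mathbf 1_{[1/2,1]}$. In regime $a$, give factor $j\le s$ the curve $1+t_NK^{-1/2}\alpha_j^{(a)}\psi$. In both regimes, give factor $j>s$ the curve $1+j\psi/(2d)$. The condition in (ii) holds, and $\delta\asymp t_N$. Centering the cluster $\{1,\dots,s\}$ at zero gives a chart with $M\asymp t_N^s$. Proposition A.1 yields $\mu\le Ct_N^s$, and (ii) gives the reverse inequality. ∎
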